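# The last iterate of the projection and contraction method can be polynomially slower than that of the extragradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection and contraction method, Tseng's method and the subgradient extragradient method each avoid one of the two projections onto the feasible set made by the extragradient method. We show that this saving has a price. Consider variational inequalities with a monotone $L$-Lipschitz operator, and fix any step size $\lambda\in(0,1/L)$. For each of the three methods, the worst-case residual of the $N$th iterate, over problems of all dimensions, is at least of order $N^{-(1-\delta)/2}$ for some $\delta>0$. For the extragradient method it is known to be $O(N^{-1/2})$. We also prove a dimension-free upper bound $O(N^{-q/2})$, where $q>0$ and $q\to1$ as $\lambda L\to0$. The exact exponent is not determined. Finally, we add inertial displacements of size $O(n^{-3/2})$ and a viscosity term with suitable weights of order $1/n$, tied to the step length. The resulting algorithm converges strongly, its best residual is $O(1/N)$, and its last residual is $O(N^{-(1+q)/2})$.

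## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is monotone and $L$-Lipschitz continuous on all of $H$. We consider the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C, \tag{1}$$

whose solution set $S$ is assumed nonempty. We fix $\lambda\in(0,1/L)$ and write $\nu:=\lambda L$.

The classical methods for (1) first compute $y_n=P_C(x_n-\lambda Ax_n)$. The *residual* $\|x_n-y_n\|$ vanishes exactly when $x_n\in S$. Korpelevich's extragradient method [12] continues with a second projection,

$$x_{n+1}=P_C(x_n-\lambda Ay_n).$$

Three well-known methods avoid this projection. The subgradient extragradient method of Censor, Gibali and Reich [6] uses a half-space:

$$x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),\qquad T_n=\{z:\langle x_n-\lambda Ax_n-y_n,z-y_n\rangle\le0\}.$$

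Tseng's method [23] uses an explicit correction:

$$x_{n+1}=x_n-d_n,\qquad d_n=x_n-y_n-\lambda(Ax_n-Ay_n).$$

The projection and contraction method [10, 19, 20] takes $x_{n+1}=x_n-\theta_nd_n$ with a computed step length $\theta_n$. Thong, Vinh and Cho [21] added inertia and viscosity to this last method and proved strong convergence. They studied its speed by numerical experiments.

Their paper presents the three methods as cheaper substitutes for the extragradient method. This suggests two questions. Is any speed lost with the second projection? What does the viscosity term do to the speed?

For the three methods, the smallest of the first $N$ residuals is $O(N^{-1/2})$, and ergodic estimates are available in this setting as well [3, 14]. The last iterate is harder to analyze. For the extragradient method, the last-iterate bound $O(N^{-1/2})$ was proved without constraints by Golowich et al. [8] under extra smoothness, and by Gorbunov, Loizou and Gidel [9] without it. Cai, Oikonomou and Zheng [4] proved it with constraints. It also holds for the projected reflected gradient method [5]. When $C=H$, Tseng's method and the subgradient extragradient method coincide with the extragradient method, so one would expect the same bound for them. To our knowledge, this question has remained open for all three methods; see the survey [22] for the known estimates.

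We answer it negatively and obtain the following results.

* **Lower bound (Theorem 1).** For each of the three methods and every $\nu\in(0,1)$, the last residual can exceed the order $N^{-1/2}$ by a positive power of $N$. The examples have dimension $O(N)$ and a feasible starting point.
* **Upper bound (Theorem 2).** The last residual is nevertheless $O(N^{-q/2})$ in every Hilbert space, where $q>0$ and $q\to1$ as $\nu\to0$.
* **Effect of viscosity (Theorem 3).** For a suitable choice of weights and of the inertial safeguard, the algorithm of [21] has best residual $O(1/N)$ and last residual $O(N^{-(1+q)/2})$. The same holds for its analogues built on the other two methods.

Theorem 1 is the main result. A polynomial gap between the best and the last iterate is known in nonsmooth minimization, for Polyak's step size [27]. Here it occurs for Lipschitz operators and for arbitrarily small constant step sizes.

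The order $1/N$ in Theorem 3 is optimal [25], and specially designed anchored methods attain it at the last iterate [5, 25]. The point of that theorem is that a standard viscosity scheme attains it at the best iterate. The proof uses only a relative error condition of the kind introduced in [18]. Under such conditions, the regularization method of [13] reaches this order up to a logarithm.

Several of our tools have precedents. Worst-case operators are built by interpolation in [15]. Explicit anchored methods are compared with a proximal trajectory in [26]. The estimate for the exact viscosity iteration follows the argument of [16]; see also [7]. Lemma 4 is a variant of the suffix averaging argument of [17]. The construction for Theorem 1 was suggested by the failure of maximal regularity in the supremum norm for parabolic equations [1].

Section 2 collects auxiliary facts. Section 3 contains the algorithms and the three theorems. Section 4 gives two examples, and Section 5 lists what remains open.

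## 2 Preliminaries

We write $N_C$ for the normal cone of $C$. The operator $B:=\lambda A+N_C$ is maximal monotone, and $B^{-1}(0)=S$ [2].

**Lemma 1** *Let $\kappa>0$, and let the pairs $(z_j,G_j)\in H\times H$ satisfy*

$$\|G_i-G_j\|^2\le\kappa\langle G_i-G_j,z_i-z_j\rangle\quad\text{for all } i,j.$$

*Then there is a monotone $\kappa$-Lipschitz operator $G:H\to H$ with $Gz_j=G_j$ for all $j$.*

*Proof* The hypothesis says that $z_j\mapsto z_j-2G_j/\kappa$ is a well-defined nonexpansive map. By the Kirszbraun–Valentine theorem [11], it has a nonexpansive extension $F:H\to H$. Take $G=\frac\kappa2(\mathrm{Id}-F)$. □

**Lemma 2** [2] *For $\Lambda>0$, let $R=\Lambda^{-1}(\mathrm{Id}-(\mathrm{Id}+\Lambda B)^{-1})$. Then:*

1. *$d=Rx$ if and only if $d\in B(x-\Lambda d)$. In particular, $R^{-1}(0)=S$.*
2. *$R$ is $\Lambda^{-1}$-Lipschitz, and $\mathrm{Id}-\theta R$ is nonexpansive for $0\le\theta\le2\Lambda$.*
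3. *If $u_n\rightharpoonup u$ and $Ru_n\to0$, then $u\in S$.*

**Lemma 3** *Let $n_0\ge b>1$ and $M\ge 0$. Suppose that $a_n\ge0$ and $a_{n+1}\le(1-b/n)a_n+M/n^2$ for $n\ge n_0$. Then $a_n\le M'/n$ for $n\ge n_0$, where $M'=\max\{n_0a_{n_0},M/(b-1)\}$.*

*Proof* By induction, $a_{n+1}\le M'/n-M'/n^2\le M'/(n+1)$. □

**Lemma 4** *Let $0<q<1$ and $\varepsilon\ge0$. Let $a_1,\dots,a_k\ge0$ have partial sums $\Sigma_j$ satisfying $q\Sigma_j\le j(a_j+\varepsilon)$ for $2\le j\le k$. Then*

$$a_1\le2k^{-q}\Sigma_k+\frac{2k^{1-q}}{1-q}\,\varepsilon.$$

*Proof* We have $\Sigma_{j-1}\le(1-q/j)\Sigma_j+\varepsilon$. Put $\pi_j=\prod_{i=2}^j(1-q/i)$, so that $\pi_j\le((j+1)/2)^{-q}\le2j^{-q}$. Then $\pi_{j-1}\Sigma_{j-1}\le\pi_j\Sigma_j+\pi_{j-1}\varepsilon$. Sum over $2\le j\le k$. □

**Lemma 5** [24] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

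## 3 Main results

We treat all the methods in one notation. Fix $\gamma\in(0,2)$. Given $w\in H$, put

$$y=P_C(w-\lambda Aw),\qquad g=w-y,$$

and define $d$ and $\theta$ by one of the following rules.

* **(PC1)** $d=g-\lambda(Aw-Ay)$ and $\theta=\gamma\langle g,d\rangle/\|d\|^2$.
* **(PC2)** $d=g-\lambda(Aw-Ay)$ and $\theta=\gamma(1-\nu)\|g\|^2/\|d\|^2$.
* **(T)** $d=g-\lambda(Aw-Ay)$ and $\theta=1$.
* **(SE)** $d=w-P_T(w-\lambda Ay)$ and $\theta=1$, where $T=\{z:\langle w-\lambda Aw-y,z-y\rangle\le0\}$.

The first two are the usual forms of the projection and contraction method. The rule used in [21] is (PC2) with $\gamma=1$. Put $\underline\theta=\gamma(1-\nu)/(1+\nu)^2$ for the first two rules and $\underline\theta=1$ for the last two. When $d=0$, we set $\theta=\underline\theta$.

**Algorithm 1** (The basic method)

**Initialization:** Choose one of the four rules and a point $x_0\in H$.

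**Step 1.** Compute $y_n,g_n,d_n,\theta_n$ from $w=x_n$.

**Step 2.** Put $x_{n+1}=x_n-\theta_nd_n$, increase $n$ by one, and return to Step 1.

Informally, the lower bound works as follows. The iterates form a traveling wave driven by a skew operator. They stay slightly outside $C$, where a small additional force can act on them without acting at the points $y_n$. This force moves energy from low to high frequencies, which makes the residual grow. The next lemma supplies a wave profile for which the force is compatible with monotonicity.

**Lemma 6** *There are smooth functions $U=U_\delta:\mathbb R\to\mathbb C$, $\delta\in[0,1/2]$, and an absolute constant $M$ with the following properties, where $Y:=U'-U$.*

1. *$U(\sigma)=e^\sigma$ for $\sigma\le1/16$ and $U(\sigma)=0$ for $\sigma\ge1$. Hence $Y$ is supported in $[1/16,1]$. The function $U$ and each of its derivatives are bounded uniformly in $\delta$.*
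2. *$\operatorname{Im}(\overline YU)\ge0$ and $\int_{1/4}^1\operatorname{Im}(\overline YU)(k^2)\,k^{2\delta}\,dk\ge1$.*
3. *For $u\in\mathbb R$ and $\zeta\ge0$,*

$$J(u,\zeta):=\operatorname{Im}\int_{1/4}^1\overline{Y(k^2)}\,\big(U(k^2)-e^{-iku}U(\zeta k^2)\big)k^{2\delta-2}\,dk\ \ge\ \min\{u^2,1\}-\frac{M|\zeta-1|}{1+|u|}.$$

*Proof* Let $V_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\chi\ge0$ be smooth, nonzero and supported in $[1/16,1/8]$. The weight $m(\sigma)=e^{2\sigma}\sigma^{\delta-1}$ has negative derivative on $[1/16,1/8]$. Thus $\int m\chi'>0$, whereas $\int m\,(V_0^2)'<0$. Hence there is $b>0$, depending continuously on $\delta$, such that $V=V_0\sqrt{1+b\chi}$ satisfies

$$\int_{1/4}^1e^{2k^2}(VV')(k^2)\,k^{2\delta-1}\,dk=\frac14\int_{1/16}^1 m\,(V_0^2+b\chi)'\,d\sigma=0. \tag{2}$$

For $\Gamma>0$, define

$$U(\sigma)=e^\sigma V(\sigma)\exp\Big(-i\Gamma\int_0^\sigma\chi\Big).$$

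Then $\overline YU=e^{2\sigma}(VV'+i\Gamma\chi V^2)$, and therefore

$$J(u,1)=\int_{1/4}^1e^{2k^2}\big[(VV')(k^2)\sin ku+\Gamma(\chi V^2)(k^2)(1-\cos ku)\big]k^{2\delta-2}\,dk.$$

By (2), we may replace $\sin ku$ by $\sin ku-ku$. So the first term contributes at most a constant times $\min\{u^2,1\}$ in absolute value, uniformly in $\delta$ and $\Gamma$.

The second term contributes at least $\Gamma\int_{1/4}^1\chi(k^2)(1-\cos ku)\,dk$. This integral is continuous and positive for $u\ne0$. It has order $u^2$ near zero and a positive limit as $|u|\to\infty$. It is thus bounded below by a positive multiple of $\min\{u^2,1\}$. A sufficiently large $\Gamma$, independent of $\delta$, now gives properties 1 and 2 and the inequality $J(u,1)\ge\min\{u^2,1\}$.

Finally, the function

$$k\mapsto\overline{Y(k^2)}\big(U(\zeta k^2)-U(k^2)\big)k^{2\delta-2}$$

vanishes at $1/4$ and at $1$. Its $C^1$ norm on $[1/4,1]$ is at most a constant times $|\zeta-1|$, because $U'(\sigma)$ and $\sigma U''(\sigma)$ are bounded for $\sigma\ge0$. A direct estimate for $|u|\le1$ and integration by parts for $|u|>1$ give $|J(u,\zeta)-J(u,1)|\le M|\zeta-1|/(1+|u|)$. □

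**Theorem 1** *Fix $\nu=\lambda L\in(0,1)$, $\gamma\in(0,2)$ and one of the four rules. There are constants $\delta>0$ and $c_0>0$ with the following property. For every $N\ge1$, there exist a Euclidean space $H$ of dimension $O(N)$, a closed convex cone $C\subset H$, a monotone $L$-Lipschitz operator $A:H\to H$ with $0\in S$, and a nonzero $x_0\in C$, for which Algorithm 1 gives*

$$\|x_N-y_N\|\ge c_0\,N^{-(1-\delta)/2}\,\|x_0\|. \tag{3}$$

*Proof* Replacing $A$ by $\lambda A$, we may assume that $\lambda=1$ and $L=\nu$. Until Claim 7 we consider only (PC1), (PC2) and (T), and we write their step length as $\Theta(g,d)$. Put

$$\kappa=\nu/3,\qquad\mu=1-\kappa^2,\qquad\psi(\theta)=\mu-\theta/2.$$

For any vector $v\ne0$, the number $\theta_*=\Theta\big((\mu v,-\kappa v),(v,0)\big)$ equals $\gamma\mu$, $\gamma(1-\nu)(\mu^2+\kappa^2)$ or $1$, according to the rule. In each case $0<\theta_*<2\mu$. Fix a compact interval $I\subset(0,2\mu)$ with $\theta_*$ in its interior, and put $\psi_0=\min_I\psi>0$. On $I$ we have $\psi\le1$ and $\theta\psi(\theta)\le1/2$.

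We shall first choose a small $\delta\in(0,1/2]$ and then a large $\underline s\ge\kappa^{-2}$, both independent of $N$. The letter $M$ denotes constants depending only on $\nu$, $\gamma$ and the rule. Constants $M_\delta$ may also depend on $\delta$. Neither kind depends on $\underline s$ or $N$.

Set

$$\bar s=\underline s+N,\qquad\omega_0=\frac{2^{-1/(2\delta)}}{4\sqrt{\bar s}},\qquad E=L^2\big([\omega_0,\kappa],d\omega/\omega;\mathbb C\big).$$

We regard $E$ as a real Hilbert space with $\langle\xi,\eta\rangle=\operatorname{Re}\int\overline\xi\eta\,d\omega/\omega$. Let

$$H=E\times E,\qquad C=E\times\{0\},\qquad W(\xi,\eta)=(i\omega\xi+\kappa\eta,\,-\kappa\xi).$$

The linear operator $W$ is skew, and $\|W\|\le2\kappa$.

Call a function $F(\omega,\sigma,\theta)$ on $[0,1]\times[0,\infty)\times I$ a *symbol* if it vanishes for $\sigma\ge2$ and if $F$ and its first partial derivatives are bounded by a constant $M$. The functions $U(\sigma)$ and $Y(\sigma)$ of Lemma 6 are symbols. Define

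$$Z(\omega,\sigma,\theta)=\frac{(1-i\omega\theta)U(\sigma)-e^{-i\omega\theta}\,U\big(\sigma-\omega^2\theta\psi(\theta)\big)}{\theta\omega^2}. \tag{4}$$

The numerator equals $\theta\omega^2\big(\frac\theta2U+\psi U'\big)+O(\omega^3)$. Taylor's formula with integral remainder therefore gives

$$Z=\mu U+\psi(\theta)Y+\omega Q, \tag{5}$$

where $Z$ and $Q$ are symbols.

For $s\in[\underline s,\bar s]$ and $\theta\in I$, let $[F]=[F]_{s,\theta}\in E$ be the function $\omega^\delta F(\omega,\omega^2s,\theta)$. Write $\ell=\sqrt s$. Then $[F]$ vanishes for $\omega\ge\sqrt2/\ell$, and $[Y]$ is supported in $[1/(4\ell),1/\ell]\subset[\omega_0,\kappa]$. Integration gives

$$\|[Y]\|\le M\ell^{-\delta},\qquad\|\omega^j[F]\|\le M\ell^{-\delta-j}\quad(j=1,2). \tag{6}$$

On the other hand, $r:=\|[U]\|$ satisfies

$$r^2\ge\int_{\omega_0}^{1/(4\ell)}\omega^{2\delta-1}\,d\omega\ge\frac{(4\ell)^{-2\delta}}{4\delta},\qquad\text{so that}\qquad\ell^{-\delta}\le4\sqrt\delta\,r. \tag{7}$$

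Define

$$\hat g(s,\theta)=\big([Z],-\kappa[U]\big),\qquad\hat d(s,\theta)=\big([U-i\omega Z],\,-i\kappa\omega[U-i\omega Z]\big).$$

**Claim 1.** If $\delta$ is small enough, there is a function $\vartheta:[\underline s,\bar s]\to I$ such that

$$\vartheta(s)=\Theta\big(\hat g(s,\vartheta(s)),\hat d(s,\vartheta(s))\big),\qquad|\vartheta(s)-\vartheta(s')|\le M|\log(s/s')|. \tag{8}$$

Indeed, (5)–(7) give

$$\|\hat g-(\mu[U],-\kappa[U])\|+\|\hat d-([U],0)\|+\|\partial_\theta\hat g\|+\|\partial_\theta\hat d\|\le M\sqrt\delta\,r. \tag{9}$$

We take $\delta$ so small that the right side is at most $r/2$. Since $\partial_s[F]=\omega^2[\partial_\sigma F]$, we also have $\|\partial_s\hat g\|+\|\partial_s\hat d\|\le Mr/s$.

The gradient of $\Theta$ has norm at most $M/r$ within distance $r/2$ of the pair $\big((\mu[U],-\kappa[U]),([U],0)\big)$. Thus $\hat\Theta(s,\theta):=\Theta(\hat g,\hat d)$ satisfies

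$$|\hat\Theta-\theta_*|+|\partial_\theta\hat\Theta|\le M\sqrt\delta,\qquad|\partial_s\hat\Theta|\le M/s.$$

For small $\delta$, the map $\hat\Theta(s,\cdot)$ is a $\frac12$-contraction of $I$ into itself. Its fixed point $\vartheta(s)$ satisfies (8), which proves the claim.

We now prescribe the trajectory. Starting from $s_0=\bar s$ and $t_0=0$, put

$$\theta_n=\vartheta(s_n),\qquad t_{n+1}=t_n+\theta_n,\qquad s_{n+1}=s_n-\theta_n\psi(\theta_n).$$

Let $N'$ be the last index with $s_{N'}\ge\underline s$. Then $N\le N'<\infty$ and $s_{N'}\le\underline s+1$. Indices below lie in $\{0,\dots,N'\}$. We write $\ell_n=\sqrt{s_n}$ and note that $|s_n-s_m|\le|t_n-t_m|$. Define

$$v_n=e^{-i\omega t_n}[U]_{s_n,\theta_n},\qquad a_n=e^{-i\omega t_n}[Z]_{s_n,\theta_n},\qquad\xi_n=\frac{v_n}{i\omega},\qquad b_n=v_n-i\omega a_n,$$

put $r_n=\|v_n\|$, and set

$$x_n=(\xi_n,-\kappa v_n),\quad y_n=(\xi_n-a_n,0),\quad g_n=x_n-y_n,\quad d_n=(b_n,-i\kappa\omega b_n).$$

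Finally, let $G_n=g_n-d_n-Wg_n$. A direct computation using (5) gives $G_n=(\Phi_n,\Psi_n)$, where

$$\Phi_n=a_n-\mu v_n=e^{-i\omega t_n}[\psi Y+\omega Q]_{s_n,\theta_n},\qquad\Psi_n=-\kappa^3v_n+\kappa\Phi_n+i\kappa\omega b_n. \tag{10}$$

**Claim 2.** Suppose that $A=W+G$, where $Gx_n=G_n$ and $Gy_n=0$ for all $n$. Then $x_n,y_n,d_n,\theta_n$ are the quantities generated by Algorithm 1.

Indeed, the first component of $Ax_n$ is $\mu v_n+\Phi_n=a_n$. Hence $P_C(x_n-Ax_n)=y_n$. Next,

$$g_n-(Ax_n-Ay_n)=g_n-Wg_n-G_n=d_n.$$

Multiplication by $e^{-i\omega t_n}$ is an isometry, so (8) gives $\Theta(g_n,d_n)=\theta_n$. Finally, (4) says that

$$v_{n+1}=(1-i\omega\theta_n)v_n-\theta_n\omega^2a_n=v_n-i\omega\theta_nb_n.$$

This yields $x_{n+1}=x_n-\theta_nd_n$.

The next three claims show that $G$ can be chosen monotone and $\kappa$-Lipschitz.

**Claim 3.** With $h_{nm}=\min\{|t_m-t_n|/\ell_n,1\}$, we have

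$$\langle\Phi_n,\xi_n-\xi_m\rangle\ge\ell_n^{-2\delta}\big(\psi_0\ell_nh_{nm}^2-M_\delta h_{nm}\big), \tag{11}$$

$$\langle\Phi_n,\xi_n\rangle\ge\ell_n^{-2\delta}\big(\psi_0\ell_n-M_\delta\big). \tag{12}$$

Indeed, write $\tau=t_m-t_n$, $u=\tau/\ell_n$ and $\zeta=s_m/s_n$. After the substitution $k=\omega\ell_n$, the term $\psi Y$ in (10) contributes exactly $\psi(\theta_n)\ell_n^{1-2\delta}J(u,\zeta)$ to the left side of (11). Since $|\zeta-1|\le|u|/\ell_n$, Lemma 6(3) gives

$$\ell_nJ(u,\zeta)\ge\ell_nh_{nm}^2-Mh_{nm}.$$

We also have $|U(\omega^2s_n)-e^{-i\omega\tau}U(\omega^2s_m)|\le M\min\{\omega|\tau|,1\}$. So the contribution of the term $\omega Q$ has absolute value at most

$$M\int_0^{\sqrt2/\ell_n}\omega^{2\delta-1}\min\{\omega|\tau|,1\}\,d\omega\le M_\delta\ell_n^{-2\delta}h_{nm}.$$

This proves (11). In (12), the term $\psi Y$ contributes

$$\psi(\theta_n)\ell_n^{1-2\delta}\int_{1/4}^1\operatorname{Im}(\overline YU)(k^2)\,k^{2\delta-2}\,dk\ge\psi_0\ell_n^{1-2\delta}$$

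by Lemma 6(2). The term $\omega Q$ contributes at most $M_\delta\ell_n^{-2\delta}$ in absolute value.

**Claim 4.** If $\delta$ is small enough and $\underline s$ is then large enough, we have

$$\|G_n\|^2\le\kappa\langle G_n,x_n-z\rangle\qquad\text{for all } z\in\{0,y_0,\dots,y_{N'}\}.$$

Indeed, the bracket in (11) is at least $-M_\delta^2/(4\psi_0\ell_n)$. For large $\underline s$, Claim 3 therefore gives

$$\langle\Phi_n,\xi_n-\xi_m\rangle\ge-\ell_n^{-2\delta},\qquad\langle\Phi_n,\xi_n\rangle\ge0.$$

Since $|a_m(\omega)|\le M\omega^\delta$, we also have

$$|\langle\Phi_n,a_m\rangle|\le M\int_0^{\sqrt2/\ell_n}\big(|Y(\omega^2s_n)|+\omega\big)\omega^{2\delta-1}\,d\omega\le M\ell_n^{-2\delta}.$$

The first component of $x_n-z$ is $\xi_n$ or $\xi_n-\xi_m+a_m$. By (7), its inner product with $\Phi_n$ is at least $-M\delta r_n^2$. The second component of $x_n-z$ is $-\kappa v_n$. Moreover, (6), (7) and (10) give $\|G_n-(0,-\kappa^3v_n)\|\le M\sqrt\delta\,r_n$. Hence

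$$\kappa\langle G_n,x_n-z\rangle-\|G_n\|^2\ge\big(\kappa^5-\kappa^6-M\sqrt\delta\big)r_n^2.$$

Here $M$ is independent of $\delta$ and $\underline s$, so the right side is nonnegative for small $\delta$. From now on $\delta$ is fixed.

**Claim 5.** If $\underline s$ is large enough, then $\|G_n-G_m\|^2\le\kappa\langle G_n-G_m,x_n-x_m\rangle$ for all $m<n$.

Indeed, write $\ell=\ell_n\le\ell_m$, $\tau=t_m-t_n$ and $\Delta=\ell^{-\delta}h_{nm}$. All the functions involved vanish for $\omega\ge\sqrt2/\ell$, so we consider only smaller $\omega$. By (8), $|\theta_n-\theta_m|\le M|\tau|/\ell^2$. Thus every symbol satisfies

$$|F(\omega,\omega^2s_n,\theta_n)-F(\omega,\omega^2s_m,\theta_m)|\le M|\tau|/\ell^2. \tag{13}$$

Together with $|1-e^{-i\omega\tau}|\le\omega|\tau|$ and the boundedness of $F$, this shows that $e^{-i\omega t_n}[F]_{s_n,\theta_n}$ and $e^{-i\omega t_m}[F]_{s_m,\theta_m}$ differ pointwise by at most $M\omega^\delta h_{nm}$. Consequently,

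$$\|G_n-G_m\|+\|v_n-v_m\|\le M_\delta\Delta. \tag{14}$$

We next show that

$$\langle\Phi_n-\Phi_m,\xi_n-\xi_m\rangle\ge\tfrac12\psi_0\ell\Delta^2. \tag{15}$$

Let $\tau_0=2M_\delta/\psi_0$, with the constant from (11), and require $\underline s\ge\tau_0^2$.

*Case 1:* $|\tau|\ge\tau_0$. Then $\ell_nh_{nm}\ge\tau_0$ and $\ell_mh_{mn}\ge\tau_0$. By (11),

$$\langle\Phi_n,\xi_n-\xi_m\rangle\ge\tfrac12\psi_0\ell\Delta^2,\qquad\langle\Phi_m,\xi_m-\xi_n\rangle\ge0.$$

Adding these inequalities gives (15).

*Case 2:* $|\tau|<\tau_0$. Now $\Delta=|\tau|\ell^{-1-\delta}$. Using (13) and expanding $e^{-i\omega\tau}$ and $U(\omega^2s_m)$, we obtain

$$\Phi_n-\Phi_m=e^{-i\omega t_n}\omega^\delta\big(i\omega\tau\,\psi(\theta_n)Y(\omega^2s_n)+O(|\tau|\ell^{-2})\big),$$

$$\xi_n-\xi_m=e^{-i\omega t_n}\omega^\delta\big(\tau\,U(\omega^2s_n)+O(|\tau|\ell^{-1})\big),$$

with implied constants of type $M_\delta$. By Lemma 6(2), the in (15) required inner product is at least

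$$\tau^2\psi(\theta_n)\ell^{-1-2\delta}\int_{1/4}^1\operatorname{Im}(\overline YU)(k^2)\,k^{2\delta}\,dk-M_\delta\tau^2\ell^{-2-2\delta}\ge(\psi_0\ell-M_\delta)\Delta^2.$$

This gives (15) for large $\underline s$.

Combining (14) and (15), we get

$$\kappa\langle G_n-G_m,x_n-x_m\rangle-\|G_n-G_m\|^2\ge\big(\tfrac12\kappa\psi_0\ell-M_\delta\big)\Delta^2.$$

The right side is nonnegative for large $\underline s$. We now fix $\underline s$.

**Claim 6.** An inequality of the form (3) holds in dimension $O(N)$, with $C$ a subspace and $A0=0$, for a starting point that need not belong to $C$.

Indeed, Claims 4 and 5 allow us to apply Lemma 1 to the pairs $(x_n,G_n)$, $(y_n,0)$ and $(0,0)$. The resulting operator $A=W+G$ is monotone on $H$, has Lipschitz constant at most $3\kappa=\nu$, and satisfies $A0=0$. By Claim 2, Algorithm 1 started at $x_{N'-N}$ reaches $x_{N'}$ in $N$ steps. We have

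$$\|x_{N'-N}\|^2\le M\int_{\omega_0}^\infty\omega^{2\delta-3}\,d\omega\le M_\delta(\underline s+N)^{1-\delta},$$

whereas (7) gives

$$\|x_{N'}-y_{N'}\|\ge\kappa r_{N'}\ge\frac{\kappa(\underline s+1)^{-\delta/2}}{4\sqrt\delta}.$$

Since $\delta$ and $\underline s$ do not depend on $N$, (3) follows. We renumber these last $N+1$ iterates from $0$ to $N$.

Let $E'$ be the real span of the components of $x_n,y_n,Ax_n,Ay_n$ for $0\le n\le N$. Replace $H$ by $E'\times E'$ and $C$ by $E'\times\{0\}$. Replace $A$ by its restriction to $E'\times E'$, followed by the orthogonal projection onto this space. This preserves monotonicity, the Lipschitz bound, the identity $A0=0$ and the trajectory. The dimension is now at most $14(N+1)$.

**Claim 7.** The starting point can be made feasible, and the result also holds for (SE).

Indeed, for $\varepsilon\in(0,1]$ and $\Omega>0$, consider in $H\times\mathbb R$ the problem with

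$$\tilde C=\{(\xi,\eta,t):\varepsilon\|\eta\|\le t\},\qquad\tilde A(x,t)=(Ax,\Omega).$$

The operator $\tilde A$ is monotone and $\nu$-Lipschitz, and the origin is a solution. The point $\tilde x_0=(x_0,\varepsilon\|x_0\|)$ is feasible.

The polar cone of $\{(\eta,t):\varepsilon\|\eta\|\le t\}$ is $\{(\eta,t):\|\eta\|\le-\varepsilon t\}$. Hence, for fixed $\varepsilon$ and all sufficiently large $\Omega$,

$$P_{\tilde C}\big((x,t)-\tilde A(x,t)\big)=\big(P_C(x-Ax),0\big) \tag{16}$$

on any prescribed bounded set. Where (16) holds, a step of (PC1), (PC2) or (T) is given by

$$\mathcal T(x,t)=(x,t)-\Theta\big((g,t),(d,t)\big)\,(d,t),$$

with $g,d$ computed at $x$ for the problem of Claim 6. This map does not depend on $\varepsilon$ or $\Omega$. It sends $(x_n,0)$ to $(x_{n+1},0)$, and it is continuous near these points because $d_n\neq0$ by (9). Choosing first $\varepsilon$ small and then $\Omega$ large proves (3) for these three rules, with a smaller constant.

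For (SE), start from the problem constructed for (T). At a point $\tilde x$ where (16) holds, denote the projection in (16) by $\tilde y$, and put

$$e=\tilde A\tilde x-\tilde A\tilde y,\qquad\mathbf n=\tilde x-\tilde A\tilde x-\tilde y.$$

The step of (T) gives $\tilde y+e$. If $\|\mathbf n\|>\|e\|$, the step of (SE) gives

$$P_T(\tilde y+\mathbf n+e)=\tilde y+e-\frac{\langle\mathbf n,e\rangle}{\|\mathbf n\|^2}\,\mathbf n.$$

Let $\Omega\to\infty$ with $\tilde x$ in a bounded set. The last coordinate of $\mathbf n$ tends to $-\infty$, and its other coordinates stay bounded. The vector $e$ stays bounded, and its last coordinate is zero. So the step of (SE) converges to $\mathcal T$ uniformly on bounded sets. Since only $N$ steps are involved, (3) follows for (SE) as well. □

**Remark 1** The infeasibility of $x_N$ is not what makes the residual large. In Claim 6, the feasible point $y_N$ has residual $\|y_N-P_C(y_N-Ay_N)\|=\|b_N\|\ge r_N/2$, by (9). It therefore satisfies a lower bound of the same order.

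We turn to upper bounds. From now on, $R$ is the operator of Lemma 2 with $\Lambda=1/(1-\nu)$. The following lemma compares one step of any of the four rules with a relaxed proximal step.

**Lemma 7** *For each rule there are constants $\bar\theta<2\Lambda$, $c>0$ and $K>1$, depending only on $\nu$ and $\gamma$, such that $\underline\theta\le\theta\le\bar\theta$ and, for all $w,u\in H$,*

$$\|g\|\le\Lambda\|d\|,\qquad\|Rw\|\le(1+2\nu)\|d\|, \tag{17}$$

$$\|(w-\theta d)-(u-\theta Ru)\|^2\le\|w-u\|^2-c\big(\|d\|^2-K\|Ru\|^2\big). \tag{18}$$

*Moreover, $K\to1$ as $\nu\to0$ with $\gamma$ fixed.*

*Proof* We first check that

$$d\in By,\qquad\|g-d\|\le\nu\|g\|. \tag{19}$$

The vector $\mathbf n=w-\lambda Aw-y$ belongs to $N_C(y)$. For the first three rules, $d=\lambda Ay+\mathbf n$, and (19) follows from Lipschitz continuity. For (SE), $d=\lambda Ay+t\mathbf n$ with some $t\ge0$. Also $y=P_T(w-\lambda Aw)$, so

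$$\|g-d\|=\|P_T(w-\lambda Ay)-P_T(w-\lambda Aw)\|\le\nu\|g\|.$$

From (19) we obtain $(1-\nu)\|g\|\le\|d\|\le(1+\nu)\|g\|$ and $\|g-d\|\le(\Lambda-1)\|d\|$. Since $R(y+\Lambda d)=d$, we have

$$\|Rw-d\|\le\Lambda^{-1}\|g-\Lambda d\|\le2\nu\|d\|.$$

This proves (17).

Relation (19) also gives $\langle g,d\rangle\ge(1-\nu)\|g\|^2$ and $2\langle g,d\rangle\ge(1-\nu^2)\|g\|^2+\|d\|^2$. Therefore

$$\frac{\|d\|^2}{1+\nu}\le\langle g,d\rangle\le\Lambda\|d\|^2.$$

Put $\bar\gamma=\gamma$ for (PC1) and (PC2), and $\bar\gamma=1+\nu$ for (T) and (SE). In every case,

$$\theta\|d\|^2\le\bar\gamma\langle g,d\rangle,\qquad\underline\theta\le\theta\le\bar\theta:=\bar\gamma\Lambda<2\Lambda.$$

Let $d^*=Ru\in B(u-\Lambda d^*)$. The monotonicity of $B$ yields $\langle d-d^*,w-u\rangle\ge\langle d-d^*,g-\Lambda d^*\rangle$. So the left side of (18) is at most $\|w-u\|^2-\theta X$, where

$$X=\big(2\langle g,d\rangle-\theta\|d\|^2\big)+(2\Lambda-\theta)\|d^*\|^2-2\langle d^*,g+(\Lambda-\theta)d\rangle.$$

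Define

$$m_1=\frac{2-\bar\gamma}{1+\nu},\qquad m_2=2(\Lambda-1)+\max_{t\in[\underline\theta,\bar\theta]}|2-t|.$$

Then $m_2\ge2\Lambda-\bar\theta>m_1$ and $\|g+(\Lambda-\theta)d\|\le m_2\|d\|$. Choose $k>1$ with $k+1/k=2m_2/m_1$. Using $2\|d\|\|d^*\|\le\|d\|^2/k+k\|d^*\|^2$, we get

$$X\ge m_1\big(\|d\|^2+\|d^*\|^2\big)-2m_2\|d\|\|d^*\|\ge\frac{m_1(1-k^{-2})}2\big(\|d\|^2-k^2\|d^*\|^2\big).$$

Thus (18) holds with $c=\underline\theta m_1(1-k^{-2})/2$ and $K=k^2\bar\theta/\underline\theta$. As $\nu\to0$, both $m_2/m_1$ and $\bar\theta/\underline\theta$ tend to $1$. □

Define

$$q=\frac1{K(1+3\nu)^2}\in(0,1). \tag{20}$$

Then $q\to1$ as $\nu\to0$ with $\gamma$ fixed.

**Theorem 2** *Let $A$ be monotone and $L$-Lipschitz on $H$, with $S\ne\emptyset$ and $\lambda\in(0,1/L)$. For each of the four rules and every $N\ge0$, Algorithm 1 satisfies*

$$\|x_N-y_N\|\le\Lambda\sqrt{2/c}\;(N+1)^{-q/2}\operatorname{dist}(x_0,S).$$

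*Proof* Taking $u=P_Sx_0$ in (18) and summing gives

$$c\sum_{n\ge0}\|d_n\|^2\le\operatorname{dist}(x_0,S)^2. \tag{21}$$

Fix $m\le N$. Define $u_m=x_m$ and $u_{n+1}=u_n-\theta_nRu_n$ for $n\ge m$. Applying the nonexpansive map $\mathrm{Id}-\theta_nR$ to $u_n$ and $u_{n+1}$ shows that $\|Ru_{n+1}\|\le\|Ru_n\|$. By (17), $\|Ru_n\|\le(1+2\nu)\|d_m\|$ for all $n\ge m$. Summing (18) with $w=x_n$ and $u=u_n$, we obtain

$$q\sum_{n=m}^N\|d_n\|^2\le(N-m+1)\|d_m\|^2.$$

Apply Lemma 4 with $a_j=\|d_{N+1-j}\|^2$, $k=N+1$ and $\varepsilon=0$. Then (21) and (17) give the result. □

We now add inertia and viscosity. Let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$, and let $p$ be the unique point with $p=P_Sf(p)$.

**Algorithm 2** (The inertial viscosity method with weights tied to the step length)

**Initialization:** Choose one of the four rules, points $x_0,x_1\in H$, a number $\epsilon\ge0$, and a number $a$ with $(1-\rho)a\underline\theta>1$.

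**Step 1.** For $n\ge1$, choose $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n:=\epsilon n^{-3/2}$. Compute $y_n,g_n,d_n,\theta_n$ from $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Put

$$\beta_n=\frac{a\theta_n}{n+a\theta_n},\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(w_n-\theta_nd_n).$$

Increase $n$ by one and return to Step 1.

With (PC2) and $\gamma=1$, this is the iteration of [21] with particular parameters that meet the conditions imposed there. For (T) and (SE), the weights are simply $a/(n+a)$.

**Theorem 3** *Under the assumptions of Theorem 2, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $p$. Put $D=\max\{\|x_1-p\|,\|f(p)-p\|,\epsilon\}$. There is a constant $M$, depending only on $\nu,\gamma,\rho,a$ and the rule, such that for all $N\ge1$,*

$$\sum_{n\ge N}\|w_n-y_n\|^2\le\frac{M^2D^2}N,\qquad\min_{N\le n<2N}\|w_n-y_n\|\le\frac{MD}N, \tag{22}$$

$$\|w_N-y_N\|\le MD\,N^{-(1+q)/2}. \tag{23}$$

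*Proof* The constant $M$ may change from line to line. The map

$$F_nx=\beta_nf(x)+(1-\beta_n)(x-\theta_nRx)$$

is a contraction with constant $1-(1-\rho)\beta_n$. For a starting index $m\ge1$, define

$$u_m=x_m,\qquad u_{n+1}=F_nu_n,\qquad e_n=\|x_n-u_n\|\qquad(n\ge m).$$

**Claim 1.** The quantities $\|x_n-p\|$, $\|u_n-p\|$ and $\|d_n\|$ are at most $MD$, uniformly in $m$ and $n$.

Indeed, (18) with $u=p$ gives

$$\|x_{n+1}-p\|\le\big(1-(1-\rho)\beta_n\big)\|x_n-p\|+\beta_nD+\epsilon_n\le\max\Big\{\|x_n-p\|,\frac D{1-\rho}\Big\}+\epsilon_n,$$

and $\sum\epsilon_n\le3D$. The same estimate, without $\epsilon_n$, holds for $u_n$. Finally, $c\|d_n\|^2\le\|w_n-p\|^2$.

**Claim 2.** With $v_n=\|Ru_n+\frac an(u_n-f(u_n))\|$, we have

$$v_{n+1}\le\big(1-(1-\rho)\beta_n\big)v_n+MD/n^2, \tag{24}$$

$$e_{n+1}^2\le\big(1-(1-\rho)\beta_n\big)(e_n+\epsilon_n)^2-c(1-\beta_n)\|d_n\|^2+cK\|Ru_n\|^2. \tag{25}$$

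Indeed, the choice of $\beta_n$ gives

$$x-F_nx=(1-\beta_n)\theta_n\Big(Rx+\frac an(x-f(x))\Big).$$

Applying the contraction $F_n$ to $u_n$ and $u_{n+1}$, we find

$$\Big\|Ru_{n+1}+\frac an\big(u_{n+1}-f(u_{n+1})\big)\Big\|\le\big(1-(1-\rho)\beta_n\big)v_n.$$

Replacing $a/n$ by $a/(n+1)$ and using Claim 1 proves (24). By convexity,

$$e_{n+1}^2\le\beta_n\rho^2e_n^2+(1-\beta_n)\|(w_n-\theta_nd_n)-(u_n-\theta_nRu_n)\|^2.$$

Now (18) and $\|w_n-u_n\|\le e_n+\epsilon_n$ give (25).

**Claim 3.** The estimates (22) hold, and $x_n\to p$.

Indeed, take $m=1$. Choose $1<b<b'<(1-\rho)a\underline\theta$, and then $n_0\ge b'$ such that $(1-\rho)\beta_n\ge b'/n$ for $n\ge n_0$. These numbers depend only on the parameters. Lemma 3 and (24) give $v_n\le MD/n$, and hence $\|Ru_n\|\le MD/n$. Substituting

$$(e_n+\epsilon_n)^2\le\Big(1+\frac{b'-b}n\Big)e_n^2+\Big(1+\frac n{b'-b}\Big)\epsilon_n^2$$

into (25), we obtain, for $n\ge n_0$,

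$$e_{n+1}^2+c(1-\beta_n)\|d_n\|^2\le(1-b/n)e_n^2+MD^2/n^2.$$

Lemma 3 gives $e_n^2\le MD^2/n$. Since $1-\beta_n\ge1/(1+a\bar\theta)$, summation yields

$$\sum_{n\ge N}\|d_n\|^2\le MD^2/N. \tag{26}$$

The indices below $n_0$ are covered by Claim 1. Together with (17), this proves (22).

By Lemma 2, all weak cluster points of $\{u_n\}$ lie in $S$. Thus $\limsup_n\langle f(p)-p,u_n-p\rangle\le0$. Since $F_np-p=\beta_n(f(p)-p)$, we have

$$\|u_{n+1}-p\|^2\le\big(1-(1-\rho)\beta_n\big)\|u_n-p\|^2+2\beta_n\langle f(p)-p,u_{n+1}-p\rangle.$$

Lemma 5 gives $u_n\to p$. As $e_n\to0$, also $x_n\to p$.

**Claim 4.** The estimate (23) holds.

Indeed, now take any $m$ with $N/2\le m\le N$, and put $j=N-m+1$. By (24), (17) and Claim 1, for $m\le n\le N$,

$$\|Ru_n\|\le v_m+MD/N\le\varrho,\qquad\varrho:=(1+2\nu)\|d_m\|+M_1D/N,$$

with a constant $M_1\ge1$ of the same type as $M$. Also,

$$\sum_{n=m}^N\epsilon_n\le MD\sqrt j/N.$$

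By (25), $e_{n+1}^2\le(e_n+\epsilon_n)^2+cK\varrho^2$. Since $e_m=0$, induction gives

$$e_n\le\sum_{i=m}^{n-1}\epsilon_i+\varrho\sqrt{cK(n-m)}.$$

Thus $e_n+\epsilon_n\le M\varrho\sqrt j$ for $m\le n\le N$. Summing (25) and using $(e_n+\epsilon_n)^2-e_n^2\le2\epsilon_n(e_n+\epsilon_n)$, we get

$$\sum_{n=m}^N(1-\beta_n)\|d_n\|^2\le j\big(K\varrho^2+M\varrho D/N\big).$$

Here $(1-\beta_n)^{-1}\le1+M/N$ and $\varrho\le MD$, so the factors $1-\beta_n$ can be removed by increasing $M$. Young's inequality and (20) then give

$$q\sum_{n=m}^N\|d_n\|^2\le j\big(\|d_m\|^2+MD^2/N^2\big).$$

Apply Lemma 4 with $a_j=\|d_{N+1-j}\|^2$ and $k=\lceil N/2\rceil$. By (26), $\Sigma_k\le MD^2/N$. Hence $\|d_N\|^2\le MD^2N^{-1-q}$, and (17) proves (23). □

## 4 Illustrations

The two examples below are analytic, and no numerical experiments are reported. The first shows that, for Tseng's method, the slow behavior occurs on one fixed infinite-dimensional problem.

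**Example 1** Let $\lambda=1$. For $j\ge1$, take the problem $(H_j,C_j,A_j)$ and the starting point $x_0^j$ from Claim 6 of Theorem 1, with rule (T) and $N=2^j$. Replacing $A_j$ by $tA_j(\cdot/t)$ and $x_0^j$ by $tx_0^j$ for a suitable $t>0$, we may assume that $\|x_0^j\|=1/j$.

Let $H$ and $C$ be the Hilbert direct sums of the spaces $H_j$ and $C_j$. Since $A_j0=0$, the operator $A=\bigoplus_jA_j$ is well defined, monotone and $\nu$-Lipschitz, and $0\in S$. The point $x_0=(x_0^j)_j$ belongs to $H$. Tseng's method acts separately on the summands, so

$$\|x_N-y_N\|\ge\frac{c_0\,N^{-(1-\delta)/2}}{\log_2N}\qquad\text{for }N=2,4,8,\dots$$

In particular, $\limsup_N\sqrt N\,\|x_N-y_N\|=\infty$.

The second example shows that the improvement in Theorem 3 is real.

**Example 2** Let $C=H=\mathbb C$, viewed as $\mathbb R^2$. Take $x_0=1$ and $\lambda Ax=i\omega x$, where $\omega=\nu/\sqrt{2N}$. For all four rules, Algorithm 1 gives $g_n=i\omega x_n$ and $d_n=(i\omega+\omega^2)x_n$. Therefore

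$$|x_{n+1}|^2\ge\big(1-\theta_n(2-\theta_n)\omega^2\big)|x_n|^2\ge(1-\omega^2)|x_n|^2.$$

It follows that $|x_n|^2\ge1/2$ for $n\le N$, and so

$$\min_{n\le N}\|x_n-y_n\|\ge\frac\nu{2\sqrt N}.$$

Together with (21), this shows that the best residual of Algorithm 1 has worst-case order exactly $N^{-1/2}$. For Algorithm 2 it is $O(1/N)$, even when $\epsilon=0$. The improvement in order therefore comes from the viscosity term and does not require inertia.

## 5 Conclusions

For monotone Lipschitz variational inequalities and every fixed $\lambda\in(0,1/L)$, the three classical one-projection substitutes for the extragradient method lose its last-iterate rate. Their dimension-free worst-case last residual lies between constant multiples of $N^{-(1-\delta)/2}$ and $N^{-q/2}$, with $\delta,q>0$. The viscosity term of Algorithm 2 more than recovers this loss and also gives strong convergence.

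The exponent $\delta$ produced by our proof is small, and the exact exponent remains unknown. We have not determined whether the last residual of Algorithm 2 is $O(1/N)$. For the projection and contraction rules, we have also not determined whether (22) holds with weights chosen independently of $\theta_n$.

## References

1. Baillon, J.-B.: Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. C. R. Acad. Sci. Paris **290**, 757–760 (1980)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
3. Cai, X., Gu, G., He, B.: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339–363 (2014)
4. Cai, Y., Oikonomou, A., Zheng, W.: Finite-time last-iterate convergence for learning in multi-player games. NeurIPS (2022)
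5. Cai, Y., Zheng, W.: Accelerated single-call methods for constrained min-max optimization. ICLR (2023)
6. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
7. Chen, Z.: A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905 (2026)
8. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT (2020)
9. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS (2022)
10. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
11. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934); Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)
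12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody **12**, 747–756 (1976)
13. Marques Alves, M., Monteiro, R.D.C., Svaiter, B.F.: Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds. SIAM J. Optim. **26**, 2730–2743 (2016)
14. Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755–2787 (2010)
15. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
16. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
17. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML (2013)
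18. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
19. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
20. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
21. Thong, D.V., Vinh, N.T., Cho, Y.J.: New strong convergence theorem of the inertial projection and contraction method for variational inequality problems. Numer. Algorithms **84**, 285–305 (2020)
22. Tran-Dinh, Q.: Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192 (2023)
23. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
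24. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
25. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML (2021)
26. Yoon, T., Ryu, E.K.: Accelerated minimax algorithms flock together. arXiv:2205.11093 (2022)
27. Zamani, M., Glineur, F.: Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195 (2024)
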